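# Sharp Thresholds and a Gaussian Profile for the Bootstrap Endpoint of Dirichlet Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campirán García showed that a two-level Pólya urn with empirical base measures approaches the double bootstrap as its concentrations $\alpha,\beta$ grow, and bounded the total variation distance from above. We determine that distance to leading order. For $n$ distinct observations, and uniformly in both concentrations, it equals $(1+O(n^{-1/2}))\{2\Phi(\sigma/2)-1\}$ for an explicit $\sigma$. The order of this remainder cannot be improved. In particular, as $n\to\infty$ the distance vanishes if and only if $\min(\alpha,\beta)/n^{3/2}\to\infty$. The formula is a case of a non-asymptotic theorem for arbitrary trees of resamples with empirical base measures, whose error is governed by the expected numbers of distinct values in the resamples. For distinct observations and a common concentration, the infinitely iterated bootstrap has threshold $n^{3/2}\sqrt{\log n}$, again with a Gaussian profile.

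**Keywords:** double bootstrap; iterated bootstrap; Pólya urn; total variation; Gaussian coupling

**MSC:** 62F40; 62G09; 60F05; 62B15

## 1. Introduction

The bootstrap [2] draws independently from an empirical distribution, and its double and iterated versions [3,4] repeat the operation on the resamples. The Blackwell–MacQueen urn [5] perturbs such draws by favoring values that have already appeared. The perturbation fades as the concentration of the urn grows.

Campirán García [1] used this to identify the double bootstrap as the endpoint of a two-level Dirichlet construction. Let $P_{\alpha,\beta}$ be the law of the two successive urn samples and $P_{\rm DB}$ the law of a double-bootstrap pair. For $n$ distinct observations, Propositions 1 and 2 of [1] give

$$
d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})\le\min\left\{\binom n2\Big(\frac1\alpha+\frac1\beta\Big),\ (n-1)\sqrt{\frac n8\Big(\frac1{\alpha^2}+\frac1{\beta^2}\Big)}\right\}.
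\tag{1}
$$

Proposition 3 of [1] shows that, for fixed $n$, the Kullback–Leibler divergence is asymptotic to $C_1/\alpha^2+C_2/\beta^2$, where

$$
C_1=\frac{n(n-1)^2}{4},\qquad C_2=C_1\big\{1-(1-1/n)^{n-1}\big\}.
$$

These results give no lower bound in total variation. They also do not describe what happens once (1) ceases to be small, or when further levels are added.

This paper answers those questions. Write $\Phi$ for the standard normal distribution function and $\psi(\sigma)=2\Phi(\sigma/2)-1$ for the total variation distance between $N(0,1)$ and $N(\sigma,1)$. Base measures are empirical throughout.

- **Principal result.** For any tree of resamples and any concentrations, $|d_{\rm TV}-\psi(\sigma)|\le C\varepsilon\,\psi(\sigma)$, provided $0<\sigma<\infty$. Here $C$ is absolute, and $\sigma$ and $\varepsilon$ are given in (3). The data may contain ties (Theorem 1).
- **The double bootstrap.** For distinct observations and all $\alpha,\beta>0$,
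$$
d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})=\big(1+O(n^{-1/2})\big)\,\psi\Big(\sqrt{2C_1/\alpha^2+2C_2/\beta^2}\Big),
$$
with an absolute implied constant (Corollary 1). The order $n^{-1/2}$ is attained (Theorem 2).
- **Arbitrary depth.** For distinct observations and $L\le\infty$ successive levels with a common concentration, the threshold is $n^{3/2}\sqrt{\log(1+\min(L,n))}$. The same profile holds uniformly in $L$ (Corollary 3).

Section 2 defines the construction and proves estimates for a single urn and for the number of distinct values. Section 3 proves the main theorem and its consequences. Section 4 discusses earlier work and limitations.

## 2. From the Double Bootstrap to Resampling Trees

### 2.1. Motivating Example

Take $n=5$ and $\alpha=\beta=1000$. The enumeration reported in [1] gives $d_{\rm TV}=0.0030$. The two bounds in (1) are $0.02$ and $0.0045$, while the Gaussian formula gives $0.0032$.

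Now let $n\to\infty$ with $\alpha=\beta=n^{3/2}/2$. The better bound in (1) tends to one and carries no information. Corollary 1 shows that the distance tends to $\psi(\sqrt{4-2/e})\approx0.63$.

### 2.2. The Construction

Fix $n\ge2$ and data $\theta_1,\dots,\theta_n$. Let $p$ be a probability mass function and $\kappa\in(0,\infty]$. Write $c_j(a)$ for the number of occurrences of $a$ among the first $j$ draws. The urn with base $p$ and concentration $\kappa$ gives draw $j+1$ the value $a$ with probability

$$
\frac{\kappa p_a+c_j(a)}{\kappa+j}=p_a\Big(1+\frac{\zeta_j(a)}{\kappa+j}\Big),\qquad \zeta_j(a)=\frac{c_j(a)}{p_a}-j .
\tag{2}
$$

The value $\kappa=\infty$ means independent sampling from $p$.

A *resampling tree* is a finite or countable rooted tree with the data at its root. Each non-root vertex $v$ has a concentration $\kappa_v\in(0,\infty]$ and carries $n$ draws from the urn whose base $p^v$ is the empirical distribution of its parent's sample. Each urn is run with fresh randomness. Let $P_\kappa$ be the joint law of all the samples, and $P_\infty$ the law when every concentration is infinite. A path with two edges gives $P_{\alpha,\beta}$ and $P_{\rm DB}$.

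**Notation convention.** Expectations are under $P_\infty$ unless indicated otherwise, and $\|\cdot\|_r$ is the $L^r$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. All $O(\cdot)$ and $\asymp$ constants are absolute. Let $K_v$ be the number of atoms of $p^v$ and put $m_v=\mathbb EK_v-1$. Define

$$
\sigma^2=\binom n2\sum_v\frac{m_v}{\kappa_v^2},\qquad
\eta^2=\binom n2\sum_v\frac{\min(1,m_v)}{\kappa_v^2},\qquad
\varepsilon=\frac\eta\sigma\le1 .
\tag{3}
$$

We write $\sigma_v^2$ and $\eta_v^2$ for the contributions of vertex $v$ to $\sigma^2$ and $\eta^2$.

We use the Efron–Stein inequality in the following form [6, Theorem 3.1]. If $X_1,\dots,X_n$ are independent, $F$ is a square-integrable function of them, and $F_i$ is any function of $(X_j)_{j\ne i}$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

### 2.3. The Number of Distinct Values

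Let $J_\ell$ be the number of distinct values in a sample at depth $\ell$ under $P_\infty$, and put $\mu_\ell=\mathbb EJ_\ell-1$. A vertex $v$ at depth $\ell+1$ has $m_v=\mu_\ell$.

**Lemma 1** (Distinct values).

(i) *For any data, $\operatorname{Var}J_\ell\le\mathbb EJ_\ell$.*

(ii) *Suppose the observations are distinct, and put $q=1-1/n$ and $x_\ell=\mu_\ell/(n-1)$. Then $x_0=1$, $x_1=1-q^{n-1}\ge1/2$, and*

$$
\frac{q^\ell}{1+\ell/2+\frac16\log(\ell+1)}\le x_\ell\le\frac2{\ell+2}.
\tag{4}
$$

*Moreover, for $1\le L\le\infty$ and $L_*=\min(L,n)$,*

$$
\sum_{\ell<L}x_\ell=2\log L_*+O(1),\qquad \sum_{\ell<L}\min(1,\mu_\ell)\le3L_* .
\tag{5}
$$

**Proof.** *Step 1 (a generating function).* Let $f_\ell(z)=\mathbb Ez^{J_\ell}$ for distinct data. This is a polynomial of degree $n$, and $f_0(z)=z^n$.

Suppose the depth-one sample is i.i.d. from any law giving mass $z$ to a set $A$. The sample at depth $\ell+1$ copies its entries from a random set of depth-one positions. That set is independent of the entries, and its size has generating function $f_\ell$. Hence

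$$
\mathbb P(\text{the sample at depth }\ell+1\text{ lies in }A)=f_\ell(z).
\tag{6}
$$

Conditioning on the depth-one sample gives

$$
f_{\ell+1}(z)=\sum_{j=0}^n\binom njz^j(1-z)^{n-j}f_\ell(j/n).
$$

*Step 2 (real zeros).* We show by induction that all zeros of $f_\ell$ lie in $(-\infty,0]$. Suppose $f_\ell(z)=a\prod_{i=1}^n(z+r_i)$ with $r_i\ge0$. Then

$$
H(w):=\sum_j\binom njf_\ell(j/n)w^j=a\prod_{i=1}^n\Big(\frac wn\frac{d}{dw}+r_i\Big)(1+w)^n .
$$

Each operator in the product preserves the class of degree-$n$ polynomials with zeros in $(-\infty,0]$. Indeed, it multiplies a polynomial with zeros $-b_k\le0$ by $r_i+n^{-1}\sum_kw/(w+b_k)$. This factor is positive for $w>0$. For non-real $w$ its imaginary part is nonzero, unless all $b_k=0$, in which case it equals $r_i+1$.

So $H$ has only real zeros, and the same holds for $f_{\ell+1}(z)=(1-z)^nH(z/(1-z))$. A probability generating function has no positive zeros, which completes the induction.

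*Step 3 (variance).* By Step 2, $f_\ell(1-x)=\prod_i(1-\pi_ix)$ with $\pi_i\in(0,1]$. Therefore

$$
f_\ell(1-x-y)\le f_\ell(1-x)f_\ell(1-y)\qquad(x,y\ge0,\ x+y\le1).
$$

By (6), the events that two given data values are absent at depth $\ell+1$ are negatively correlated. Thus $J_{\ell+1}$ is a sum of pairwise negatively correlated indicators. Since $J_0$ is constant, (i) follows.

*Step 4 (mean).* For distinct data, (6) gives $\mathbb EJ_{\ell+1}=n(1-f_\ell(q))$, that is, $x_{\ell+1}=1-\mathbb Eq^{J_\ell-1}$. Since $f_\ell(0)=0$, one of the $\pi_i$ equals one, so $J_\ell-1$ is a sum of independent Bernoulli variables. Hence $\mathbb Eq^{J_\ell-1}\le e^{-\mu_\ell/n}$. Jensen's inequality, with $q^{n-1}\ge e^{-1}$, and Bernoulli's inequality give bounds in the other direction. Together,

$$
1-e^{-qx_\ell}\le x_{\ell+1}\le\min\{1-e^{-x_\ell},\,qx_\ell\}.
$$

For $y>0$ we have $\frac1y+\frac12\le(1-e^{-y})^{-1}\le\frac1y+\frac12+\frac y{12}$. The first inequality gives $1/x_{\ell+1}\ge1/x_\ell+1/2$, which is the upper bound in (4). The second then gives

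$$
\frac{q^{\ell+1}}{x_{\ell+1}}\le\frac{q^\ell}{x_\ell}+\frac12+\frac1{6(\ell+2)},
$$

and summing proves the lower bound.

That lower bound is at least $\frac2{\ell+2}-\frac2n-\frac{\log(\ell+1)}{(\ell+2)^2}$, which proves the first part of (5) for $L\le n$. Finally, $\sum_{\ell\ge n}x_\ell\le nx_n\le2$. This handles $L>n$ and also gives the second part of (5). ∎

### 2.4. A Single Urn

In this subsection $p$ has $K$ atoms, each of mass at least $1/n$, as every base $p^v$ does. Let $X_1,\dots,X_n$ be i.i.d. from $p$, and let $N_a$ be the count of atom $a$. Put $\zeta_j=\zeta_j(X_{j+1})$ and $h(x,y)=\mathbf 1\{x=y\}/p_x-1$. The log-likelihood ratio of the urn against independent sampling, and its score, are

$$
Y=\sum_{j=0}^{n-1}\log\Big(1+\frac{\zeta_j}{\kappa+j}\Big),\qquad
S=\sum_{j=0}^{n-1}\zeta_j=\sum_{i<j}h(X_i,X_j).
$$

Collecting factors by atom gives

$$
Y=\sum_a\sum_{k<N_a}\log\Big(1+\frac k{\kappa p_a}\Big)-\sum_{j<n}\log\Big(1+\frac j\kappa\Big),
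\tag{7}
$$

so both $Y$ and $S$ are symmetric functions of the sample. The kernel satisfies

$$
\mathbb Eh(x,X_1)=0,\qquad \mathbb E\,h(x,X_1)h(y,X_1)=h(x,y),\qquad \mathbb Eh(X_1,X_1)=K-1 .
$$

Hence $\mathbb ES=0$ and $\operatorname{Var}S=b^2:=\binom n2(K-1)$. Put $s=b/\kappa$, and let $D=-\mathbb EY\ge0$ be the Kullback–Leibler divergence.

**Lemma 2** (Linearization). *For every $\kappa>0$,*

$$
\Big(1-\frac{3n}\kappa\Big)\frac{s^2}2\le D\le\frac{s^2}2,\qquad
\operatorname{Var}\Big(Y-\frac S\kappa\Big)\le8s^2\min\Big(1,\frac n\kappa\Big)^2 .
$$

The upper bound on $D$ is due to [1]. We include its short proof.

**Proof.** *Step 1 (moments).* The count $c_j(a)$ is $\mathrm{Bin}(j,p_a)$ and is independent of $X_{j+1}$. The binomial central moments, together with $1/p_a\le n$ and $\sum_a(1-p_a)=K-1$, give

$$
\mathbb E\zeta_j=0,\quad \mathbb E\zeta_j^2=j(K-1),\quad \mathbb E\zeta_j^3\le nj(K-1),\quad \mathbb E\zeta_j^4\le4n^2j(K-1).
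$$

*Step 2 (mean).* Put $x=\zeta_j/(\kappa+j)$, so that $1+x\ge\kappa/(\kappa+j)$. Taylor's theorem gives

$$
-x+\frac{x^2}2-\frac{x^3}3\le-\log(1+x)\le-x+\frac{\zeta_j^2}{2\kappa^2}.
$$

Take expectations, and use $(\kappa+j)^{-2}\ge\kappa^{-2}(1-2n/\kappa)$ and $(\kappa+j)^{-3}\le\kappa^{-3}$. The expectation of the middle term then lies between $1-3n/\kappa$ and $1$ times $j(K-1)/(2\kappa^2)$. Sum over $j$.

*Step 3 (variance).* The variable $X_n$ enters $Y-S/\kappa$ only through $\chi(\zeta_{n-1})$, where

$$
\chi(x)=\log\Big(1+\frac x{\kappa+n-1}\Big)-\frac x\kappa,\qquad x\ge-(n-1).
$$

By symmetry and Efron–Stein, the variance is at most $n\,\mathbb E\chi(\zeta_{n-1})^2$. We have $\chi(0)=0$ and $\chi'(x)=-(n-1+x)/\{\kappa(\kappa+n-1+x)\}$. Thus

$$
|\chi(x)|\le\min\big\{|x|/\kappa,\ |x|(n+|x|/2)/\kappa^2\big\}.
$$

By Step 1, these two estimates bound the variance by $2s^2$ and by $8s^2n^2/\kappa^2$, respectively. ∎

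Let $\mathcal W_2$ be the quadratic Wasserstein distance and $Z$ a standard normal variable. We use the following result of Fang and Koike [7, Corollary 2.1, with $p=2$ and $R=0$]. Suppose $(W,W')$ is an exchangeable pair of real variables with finite fourth moments. Suppose also that $W$ is $\mathcal G$-measurable and $\mathbb E[W'-W\mid\mathcal G]=-\lambda W$ for some $\lambda>0$. Then

$$
\mathcal W_2(W,Z)\le C\Big\|\frac{\mathbb E[(W'-W)^2\mid\mathcal G]}{2\lambda}-1\Big\|_2+C\Big\|\frac{\mathbb E[(W'-W)^4\mid\mathcal G]}{\lambda}\Big\|_2^{1/2}.
\tag{8}
$$

**Lemma 3** (Normal approximation of the score). $\mathcal W_2(S,bZ)\le Cn\,\mathbf 1\{K\ge2\}$.

**Proof.** If $K=1$ then $S=b=0$, so assume $K\ge2$. Since $np_a\ge1$, a variable $N\sim\mathrm{Bin}(j,p_a)$ with $j\le n$ satisfies

$$
\|N-jp_a\|_{16}\le C\sqrt{np_a},\qquad\|N\|_{16}\le Cnp_a .
\tag{9}
$$

*Step 1 (the pair).* Replace $X_I$, for a uniform index $I$, by an independent draw $X'$. This changes $S$ by

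$$
\Delta=\sum_{j\ne I}h(X',X_j)-B_I,\qquad B_i=\sum_{j\ne i}h(X_i,X_j).
$$

With $\mathcal G=\sigma(X_1,\dots,X_n)$ we have $\mathbb E[\Delta\mid\mathcal G]=-2S/n$. We apply (8) with $W=S/b$ and $\lambda=2/n$.

*Step 2 (conditional variance).* The kernel identities give

$$
T:=n\,\mathbb E[\Delta^2\mid\mathcal G]=(n-1)\sum_jh(X_j,X_j)+2(n-2)S+\sum_iB_i^2 ,
$$

and $\mathbb ET=4b^2$. The first term has variance at most $n^3\sum_ap_a^{-1}\le n^4K$. The second has variance at most $2n^4K$.

The third term is $\sum_aF_a(N_a)$, where $F_a(k)=k\{k-1-(n-1)p_a\}^2/p_a^2$. With $k=c_{n-1}(a)$ and $z=k-(n-1)p_a$,

$$
F_a(k+1)-F_a(k)=(z^2+2kz-k)/p_a^2 .
$$

By (9), this difference has $L^2$ norm at most $C(np_a)^{3/2}/p_a^2$. Efron–Stein therefore bounds the variance of the third term by

$$
Cn\sum_ap_a\,\frac{(np_a)^3}{p_a^4}=Cn^4K .
$$

The first norm in (8) is thus $\|T/(4b^2)-1\|_2\le C(K-1)^{-1/2}$.

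*Step 3 (fourth moment).* Put $w_a=|N_a/p_a-n|+1/p_a$. Then $|\Delta|\le w_{X'}+w_{X_I}$, and (9) gives $\|w_a\|_{16}\le C\sqrt{n/p_a}$. By the Minkowski and Hölder inequalities,

$$
\big\|\mathbb E[\Delta^4\mid\mathcal G]\big\|_2\le8\sum_a\Big\|p_a+\frac{N_a}n\Big\|_4\|w_a\|_{16}^4\le C\sum_a\frac{n^2}{p_a}\le Cn^3K .
$$

The second term in (8) is therefore also at most $C(K-1)^{-1/2}$. Multiplying by $b\le n\sqrt{K-1}$ finishes the proof. ∎

## 3. The Distance to the Bootstrap Endpoint

### 3.1. A Gaussian Coupling for the Whole Tree

In this subsection the tree is finite, so $P_\kappa$ and $P_\infty$ have the same finite support. Let $Y_v,S_v,s_v,D_v$ be the quantities of Section 2.4 at vertex $v$, computed conditionally on $p^v$. From now on $Y=\sum_vY_v=\log(dP_\kappa/dP_\infty)$. Note that $\mathbb Es_v^2=\sigma_v^2$.

**Proposition 1** (Coupling). *Suppose $\sigma>0$. On an extension of the probability space of $P_\infty$ there is a standard normal $Z$ such that*

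$$
Y=\sigma Z-\frac{\sigma^2}2+R,\qquad\rho:=\|\min(1,|R|)\|_2\le C\eta(1+\sigma)^2 .
$$

**Proof.** *Step 1 (construction).* Number the non-root vertices so that parents precede children. Let $U_v$ be independent uniform variables, independent of the samples. Let $\mathcal F_v$ be generated by the samples and uniforms up to $v$. If $F_v$ is the conditional distribution function of $S_v$ given $\mathcal F_{v-1}$, put

$$
Z_v=\Phi^{-1}\big((1-U_v)F_v(S_v-)+U_vF_v(S_v)\big).
$$

Then $Z_v$ is standard normal and independent of $\mathcal F_{v-1}$. Conditionally on $\mathcal F_{v-1}$, the pair $(S_v,Z_v)$ is the quantile coupling, which attains $\mathcal W_2$.

Take $Z=\sigma^{-1}\sum_v\sigma_vZ_v$. Then $R=M_1+M_2+A_1+A_2$, where

$$
M_1=\sum_v\Big(\frac{S_v}{\kappa_v}-\sigma_vZ_v\Big),\qquad M_2=\sum_v\Big(Y_v+D_v-\frac{S_v}{\kappa_v}\Big),
$$

and $A_1$ and $A_2$ are the sums of $\sigma_v^2/2-D_v$ over the vertices with $m_v\ge1$ and $m_v<1$, respectively. We will use that $n/\kappa_v\le2\eta_v$ when $m_v\ge1$, and that $\sigma_v=\eta_v$ when $m_v<1$.

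*Step 2 (the martingales).* Since $\mathbb P(K_v\ge2)\le\min(1,m_v)$, Lemma 3 gives

$$
\mathbb E(S_v/\kappa_v-s_vZ_v)^2\le C\eta_v^2 .
$$

Lemma 1(i) gives

$$
\mathbb E\big(\sqrt{K_v-1}-\sqrt{m_v}\big)^2\le\min\Big\{2m_v,\frac{m_v+1}{m_v}\Big\}\le2\min(1,m_v),
$$

so $\mathbb E(s_v-\sigma_v)^2\le2\eta_v^2$. (If $m_v=0$, all these quantities vanish.) The summands of $M_1$ are martingale differences, and hence $\mathbb EM_1^2\le C\eta^2$.

The summands of $M_2$ are also martingale differences. By Lemma 2,

$$
\mathbb EM_2^2\le8\sum_v\sigma_v^2\min(1,n/\kappa_v)^2\le8\eta^2(1+4\sigma^2).
$$

*Step 3 (the drift).* If $m_v\ge1$, Lemma 1(i) gives $\|s_v^2-\sigma_v^2\|_2\le\sqrt2\,\sigma_v\eta_v$, and so $\|s_v^2\|_2\le3\sigma_v^2$. Lemma 2 gives $|D_v-s_v^2/2|\le3\eta_vs_v^2$. Therefore

$$
\|A_1\|_2\le\sum_v(\sigma_v\eta_v+9\eta_v\sigma_v^2)\le\eta\sigma+9\eta\sigma^2 .
$$

If $m_v<1$, we use $0\le D_v\le s_v^2/2$ to obtain $\mathbb E|A_2|\le\eta^2$.

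Finally, $\min(1,|R|)\le|M_1|+|M_2|+|A_1|+|A_2|^{1/2}$. Taking $L^2$ norms proves the claim. ∎

The coupling deteriorates when $\sigma$ is very large. In that range we will use the likelihood ratio of a less reinforced scheme as a test statistic.

**Lemma 4** (Comparison of concentrations). *Let $\kappa'_v\ge\kappa_v$ for all $v$, and let $Y'=\log(dP_{\kappa'}/dP_\infty)$. Then $\mathbb E_{P_\kappa}e^{-Y'}\le1$.*

**Proof.** Condition on everything preceding one draw. By (2), the probabilities of $a$ under $P_\kappa$ and $P_{\kappa'}$ are $p_a(1+\xi_a)$ and $p_a(1+\lambda\xi_a)$. Here $\lambda\in[0,1]$, $\xi_a>-1$ and $\sum_ap_a\xi_a=0$.

The function $x\mapsto(1+x)/(1+\lambda x)$ is concave on $(-1,\infty)$, so

$$
\sum_ap_a\frac{1+\xi_a}{1+\lambda\xi_a}\le1 .
$$

Thus the partial products of $e^{-Y'}$, taken draw by draw, form a $P_\kappa$-supermartingale starting at one. ∎

### 3.2. The Main Theorem

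For $\tau\in[0,1]$, let

$$
\mathcal B_\tau(P,Q)=\inf_A\{\tau P(A)+(1-\tau)Q(A^c)\}
$$

be the Bayes error for testing $P$ against $Q$ with prior $(\tau,1-\tau)$.

**Theorem 1** (Gaussian profile). *There is an absolute constant $C$ with the following property. For every $n\ge2$, all data, every resampling tree and all concentrations such that $0<\sigma<\infty$,*

$$
\big|d_{\rm TV}(P_\kappa,P_\infty)-\psi(\sigma)\big|\le C\varepsilon\,\psi(\sigma).
$$

*The same quantity bounds $\big|\mathcal B_\tau(P_\infty,P_\kappa)-\mathcal B_\tau(N(0,1),N(\sigma,1))\big|$ for every $\tau\in[0,1]$.*

**Proof.** *Step 1 (reduction).* Every event can be approximated, in $(P_\kappa+P_\infty)$-measure, by events depending on finitely many vertices. So the distance and the Bayes errors converge along an increasing sequence of finite subtrees exhausting the tree, and so do $\sigma$ and $\varepsilon$. We may therefore assume that the tree is finite.

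Put $G=\sigma Z-\sigma^2/2$, $g(y)=\min(1,e^y)$ and $g_\tau(y)=\min(\tau,(1-\tau)e^y)$. The two Bayes errors are $\mathbb Eg_\tau(Y)$ and $\mathbb Eg_\tau(G)$. Also,

$$
u:=\mathbb Eg(Y)=1-d_{\rm TV}(P_\kappa,P_\infty),\qquad u_0:=\mathbb Eg(G)=1-\psi(\sigma)\le e^{-\sigma^2/8}.
$$

Let $\delta$ be the supremum of $|\mathbb Ef(Y)-\mathbb Ef(G)|$ over $f\in\{g\}\cup\{g_\tau:0\le\tau\le1\}$. Since $\psi(\sigma)\asymp\min(1,\sigma)$, it suffices to show that $\delta\le C\varepsilon\min(1,\sigma)$.

*Step 2 (a self-bounding inequality).* Each such $f$ is nondecreasing, is bounded by $g$, and satisfies $f(y-x)\ge e^{-x}f(y)$ for $x\ge0$. Hence

$$
|f(Y)-f(G)|\le\min(1,|R|)\,\max\{g(Y),g(G)\}.
$$

Since $g^2\le g$, Cauchy–Schwarz gives $\delta\le\rho\sqrt{u+u_0}$. In particular $u+u_0\le2u_0+\rho\sqrt{u+u_0}$, which implies $\sqrt{u+u_0}\le\rho+\sqrt{2u_0}$. Therefore

$$
\delta\le\min\big\{\sqrt2\,\rho,\ \rho^2+\sqrt2\,\rho\,e^{-\sigma^2/16}\big\}.
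\tag{10}
$$

*Step 3 (small and moderate $\sigma$).* If $\sigma\le1$, Proposition 1 gives $\rho\le C\varepsilon\sigma$, and the first bound in (10) suffices. If $1<\sigma\le\varepsilon^{-1/6}$, then $\rho\le C\varepsilon\sigma^3$, and the second bound gives

$$
\delta\le C\varepsilon^2\sigma^6+C\varepsilon\sigma^3e^{-\sigma^2/16}\le C\varepsilon .
$$

*Step 4 (large $\sigma$).* Suppose $\sigma>\sigma':=\varepsilon^{-1/6}\ge1$, and put $\kappa'_v=(\sigma/\sigma')\kappa_v$. The scheme $\kappa'$ has parameters $\sigma'$ and $\varepsilon$. Proposition 1 therefore gives $Y'=\sigma'Z'-\sigma'^2/2+R'$, with

$$
\|\min(1,|R'|)\|_2^2\le C\varepsilon^2\sigma'^6=C\varepsilon .
$$

Let $A=\{Y'>-\sigma'^2/4\}$. Then

$$
P_\infty(A)\le\mathbb P(Z'>\sigma'/8)+\mathbb P(|R'|\ge1/8)\le e^{-\sigma'^2/128}+C\varepsilon .
$$

Lemma 4 and Markov's inequality give $P_\kappa(A^c)\le e^{-\sigma'^2/4}$. Both exponentials are at most $C\sigma'^{-6}=C\varepsilon$, so

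$$
u\le P_\infty(A)+P_\kappa(A^c)\le C\varepsilon .
$$

Likewise $u_0\le e^{-\sigma'^2/8}\le C\varepsilon$. Since $0\le f\le g$, we conclude that $\delta\le\max(u,u_0)\le C\varepsilon$. ∎

Two remarks help to read the theorem. First, $\varepsilon^2\le1/\min_vm_v$, so the approximation is accurate whenever every parent sample has many distinct values on average. Neither the number of vertices nor the sizes of the concentrations enter this bound. Second, for distinct data and any tree of depth at most $L\le n$, inequality (4) gives $m_v\ge(n-1)/(eL)$. In that case $\varepsilon\le C\sqrt{L/n}$.

### 3.3. The Double Bootstrap

**Corollary 1** (Two levels). *Let the observations be distinct, let $\alpha,\beta>0$, and put $\sigma^2=2C_1/\alpha^2+2C_2/\beta^2$. Write $d=d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})$.*

(i) *For every $n\ge2$, $\ |d/\psi(\sigma)-1|\le Cn^{-1/2}$.*

(ii) *For every $n\ge2$, $\ d\asymp\min\{1,\ n^{3/2}/\min(\alpha,\beta)\}$.*

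(iii) *If $n\to\infty$, $n^{3/2}/\alpha\to a$ and $n^{3/2}/\beta\to b$, with $a,b\in[0,\infty]$, then*

$$
d\longrightarrow2\Phi\Big(\sqrt{\{a^2+(1-e^{-1})b^2\}/8}\Big)-1 .
$$

(iv) *For every $n\ge2$,*

$$
\Big(1-\frac{3n}{\min(\alpha,\beta)}\Big)\frac{\sigma^2}2\le{\rm KL}(P_{\rm DB}\,\|\,P_{\alpha,\beta})\le\frac{\sigma^2}2 .
$$

**Proof.** The two vertices have $m_v=n-1$ and $m_v=(n-1)x_1\ge(n-1)/2$. So (3) gives the stated $\sigma$, and $\varepsilon\le2/\sqrt n$. Theorem 1 proves (i), and (iii) follows from (i). Part (iv) follows from Lemma 2 and the chain rule.

The upper bound in (ii) is contained in (1). The lower bound follows from (i) when $n$ exceeds an absolute constant $n_0$.

For $n\le n_0$, consider the event that the first two draws of a sample coincide. An urn raises its probability by $(1-\sum_ap_a^2)/(\kappa+1)$. At level one this gives $d\ge(1-1/n)/(\alpha+1)$. At level two it gives

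$$
d_{\rm TV}(P_{\infty,\beta},P_{\rm DB})\ge(1-1/n)^2/(\beta+1).
$$

The laws $P_{\infty,\beta}$ and $P_{\alpha,\beta}$ share their second-level kernel. Their distance therefore equals the distance between their first-level marginals, which is at most $d$. By the triangle inequality, $d_{\rm TV}(P_{\infty,\beta},P_{\rm DB})\le2d$. Altogether $d\ge1/\{8(1+\min(\alpha,\beta))\}$, which suffices for bounded $n$. ∎

Part (ii) supplies the converse to (1), and part (i) replaces that bound by the asymptotic value of the distance. Part (iv) shows that the Kullback–Leibler asymptotics of [1] hold uniformly in $n$ once $\min(\alpha,\beta)\gg n$. The two-sided estimate in the proof given there requires $\min(\alpha,\beta)\gg n^2$.

An implementation of the double bootstrap generates many resamples at each level. The two concentrations then have different thresholds.

**Corollary 2** (All replicates jointly). *Let the observations be distinct. Generate $B$ outer resamples with concentration $\alpha$ and, from each, $B'$ inner resamples with concentration $\beta$. The total variation distance between the resulting array and its bootstrap counterpart is $(1+O(n^{-1/2}))\psi(\sigma)$, where*

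$$
\sigma^2=2BC_1/\alpha^2+2BB'C_2/\beta^2 .
$$

*As $n\to\infty$, it vanishes if and only if $\alpha\gg n^{3/2}\sqrt B$ and $\beta\gg n^{3/2}\sqrt{BB'}$.*

**Proof.** Apply Theorem 1 to this tree. Again $m_v\ge(n-1)/2$ at every vertex. ∎

### 3.4. The Iterated Bootstrap

**Corollary 3** (Arbitrary depth). *Let the observations be distinct. Consider $L\in\{1,2,\dots,\infty\}$ successive resamples with a common concentration $\kappa\in(0,\infty)$, and put $L_*=\min(L,n)$. Then*

$$
\sigma^2=\frac{n(n-1)^2}{\kappa^2}\big(\log L_*+O(1)\big)\asymp\frac{n^3\log(1+L_*)}{\kappa^2},
$$

*and*

$$
\Big|\frac{d_{\rm TV}(P_\kappa,P_\infty)}{\psi(\sigma)}-1\Big|\le C\sqrt{\frac{L_*}{n\log(1+L_*)}}\le\frac C{\sqrt{\log n}} .
$$

*Thus, as $n\to\infty$, the distance vanishes if and only if $\kappa\gg n^{3/2}\sqrt{\log(1+L_*)}$. If $L=\infty$ and $n^{3/2}\sqrt{\log n}/\kappa\to a\in[0,\infty]$, it converges to $2\Phi(a/2)-1$.*

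**Proof.** By (3), $\sigma^2=\frac12n(n-1)^2\kappa^{-2}\sum_{\ell<L}x_\ell$. By (5) and $x_0=1$, the sum equals $2\log L_*+O(1)$ and is of order $\log(1+L_*)$. The second part of (5) gives

$$
\varepsilon^2\le\frac{3L_*}{(n-1)\sum_{\ell<L}x_\ell}.
$$

Apply Theorem 1, and note that $x/\log(1+x)$ is increasing. ∎

Infinitely many levels therefore raise the threshold only by a factor of order $\sqrt{\log n}$. Each level contributes to $\sigma^2$ in proportion to the expected number of surviving values minus one. That number decays like $2n/\ell$ while $\ell\ll n$, and geometrically beyond depth $n$.

### 3.5. The Order of the Remainder

**Theorem 2** (The remainder is attained). *Let the observations be distinct, $\alpha=n^{3/2}$ and $\beta\in[n^3,\infty]$. With $\sigma$ as in Corollary 1,*

$$
d_{\rm TV}(P_{\alpha,\beta},P_{\rm DB})=\psi(\sigma)-\frac{3e^{-1/16}}{8\sqrt\pi}\,\frac1{\sqrt n}+O\Big(\frac{\log^6n}n\Big).
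$$

*In particular, $n^{-1/2}$ cannot be replaced by $o(n^{-1/2})$ in Corollary 1(i).*

**Proof.** We may assume that $n$ is large. Lemma 2 and Pinsker's inequality give $d_{\rm TV}(P_{\alpha,\beta},P_{\alpha,\infty})\le n^{-3/2}$, and $\sigma=2^{-1/2}+O(1/n)$. It therefore suffices to treat one urn with uniform base on $n$ atoms. Let $Y$ be its log-likelihood ratio and $d$ its distance from independent sampling.

Put $t=n^{-1/2}$. For real $u$, put $z=\frac12+iu$ and $w=\frac14+u^2=z(1-z)$. Since $\min(1,e^y)=e^{y/2}e^{-|y|/2}$, Fourier inversion gives

$$
1-d=\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb Ee^{zY}}w\,du,\qquad
1-\psi(2^{-1/2})=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-w/4}}w\,du .
\tag{11}
$$

*Step 1 (Poisson representation).* Let $N$ be Poisson with mean one, put $\bar N=N-1$, and define

$$
V(k)=1-(k+1/t)\log(1+t)+\sum_{j<k}\log(1+jt).
$$

Then $e^{V(k)}\mathbb P(N=k)$ is the negative binomial mass function with mean one and variance $1+t$. Its moments of each fixed order are bounded uniformly in $t\le1$.

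By (7), $Y=\gamma+\sum_aV(N_a)$, where

$$
\gamma=\int_0^n\log(1+xt/n)\,dx-\sum_{j<n}\log(1+jt/n)=\frac t2+O(t^2)
$$

by the trapezoidal rule. The counts $N_a$ are independent copies of $N$ conditioned to sum to $n$. Put

$$
\phi(u,\theta)=\mathbb Ee^{zV(N)+i\theta\bar N}.
$$

Fourier inversion of the conditioning, and Stirling's formula, give

$$
\mathbb Ee^{zY}=\frac{(1+O(1/n))\,e^{\gamma z}}{\sqrt{2\pi}}\int_{-\pi/t}^{\pi/t}\phi(u,ty)^n\,dy .
\tag{12}
$$

*Step 2 (large frequencies).* Write $\phi=\sum_ka_ke^{i\omega_k}$, with $a_k=e^{V(k)/2}\mathbb P(N=k)$ and $\omega_k=uV(k)+\theta(k-1)$. Then $\sum_ka_k\le1$ and $a_0,a_1,a_2\ge c$. With $t'=\log(1+t)$,

$$
\omega_1-\omega_0=\theta-ut',\qquad\omega_2-\omega_1=\theta .
$$

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. From $|\phi|^2=\sum_{j,k}a_ja_k\cos(\omega_j-\omega_k)$ we obtain

$$
|\phi(u,\theta)|\le\exp\{-c\theta^2-c\langle ut'\rangle^2\},\qquad|\theta|\le\pi .
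$$

So the range $|y|>\log n$ contributes $O(1/n)$ to (12), and $|\mathbb Ee^{zY}|\le Ce^{-cn\langle ut'\rangle^2}$ for all $u$.

Since $nt'^2\asymp1$, the range $\log n\le|u|\le\pi/t'$ contributes $O(1/n)$ to the first integral in (11). The period centered at $2\pi j/t'$, for $j\ne0$, contributes $O(t^2/j^2)$. The whole range $|u|>\log n$ therefore contributes $O(1/n)$.

*Step 3 (small frequencies).* Taylor expansion gives $|V(k)|\le Ct(1+k)^2$ and

$$
V(k)=\sum_{r=1}^3t^rv_r(k)+O\big(t^4(1+k)^5\big),\qquad
v_r(k)=(-1)^{r-1}\Big(\frac1r\sum_{j<k}j^r-\frac kr+\frac1{r+1}\Big).
$$

In particular $v_1(k)=(k^2-3k+1)/2$. All factorial moments of $N$ equal one. With each function evaluated at $N$, this gives

$$
\mathbb Ev_1=0,\quad\mathbb Ev_2=-\tfrac14,\quad\mathbb Ev_3=\tfrac12,\quad
\mathbb Ev_1^3=\tfrac32,\quad\mathbb E\bar Nv_1=0,\quad\mathbb E\bar N^2v_1=1 .
$$

For $U=zV+ity\bar N$, the remainder of the cubic Taylor polynomial of $e^U$ is at most $|U|^4(1+e^V)$. By the Poisson and negative binomial moment bounds, its expectation is $O(t^4(1+|u|+|y|)^4)$. The same estimate applied to $\mathbb Ee^V=1$ determines $\mathbb EV^2$ from $\mathbb EV$ and $\mathbb EV^3$. Up to errors $O(t^4)$,

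$$
\mathbb EV=-\frac{t^2}4+\frac{t^3}2,\qquad\mathbb EV^2=\frac{t^2}2-\frac{3t^3}2,\qquad\mathbb EV^3=\frac{3t^3}2 .
$$

Substituting, for $|u|,|y|\le\log n$,

$$
\phi(u,ty)=1-t^2\Big(\frac w4+\frac{y^2}2\Big)+t^3\Big\{\frac{w(2-z)}4-\frac{zy^2}2+Q(u,y)\Big\}+O(t^4\log^4n),
$$

where $Q$ is a fixed polynomial of degree at most three that is odd in $y$.

Raise this to the power $n=t^{-2}$ and insert it in (12). The polynomial $Q$ integrates to zero, and the term $-zy^2/2$ cancels the first-order part of $e^{\gamma z}$. Hence

$$
\mathbb Ee^{zY}=e^{-w/4}\Big\{1+\frac{tw}4\Big(\frac32-iu\Big)\Big\}+O\Big(\frac{\log^6n}n\Big),\qquad|u|\le\log n .
$$

*Step 4 (integration).* In (11), the term odd in $u$ vanishes, leaving

$$
\psi(2^{-1/2})-d=\frac{3t}{16\pi}\int_{\mathbb R}e^{-w/4}\,du+O\Big(\frac{\log^6n}n\Big).
$$

The integral equals $2\sqrt\pi\,e^{-1/16}$, which proves the expansion. ∎

## 4. Discussion and Related Work

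### 4.1. Related Work

The two-level construction, its bootstrap endpoint, the constants $C_1,C_2$ and the upper bound ${\rm KL}\le\sigma^2/2$ come from [1]. Feng and Paguyo [8] study the hierarchical Dirichlet process at large concentration, proving limit theorems for functionals of its weights. The companion comparison of sampling with and without replacement has two-sided relative entropy bounds due to Stam [9], refined in [10,11]. Those bounds concern one sampling stage, and they share the factor $K-1$ seen in Lemma 2.

For a single uniform urn, the score $S$ is an affine function of Pearson's statistic. Its asymptotic normality with many cells is classical [12,13], and a Gaussian likelihood ratio at the critical scale is what Le Cam's theory [14] would predict. Kipnis [15] obtains a risk of the form $2\Phi(-u/2)$ for minimax uniformity testing over large alphabets. We therefore do not regard the qualitative one-level limit as new. The contribution here is a non-asymptotic relative error bound that holds for all concentrations and for random bases generated along an arbitrary tree. It yields the thresholds above and, at two levels, a remainder of optimal order.

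Several tools are borrowed. Inequality (8) is from [7], which builds on Bonis [16]. Resampling one coordinate is the standard exchangeable pair for degenerate U-statistics [17]. Proposition 1 uses a martingale form of the subadditivity of $\mathcal W_2^2$, familiar in bootstrap theory from [18]. The conditioning formula (12) is the method used by Holst [19].

The chain of iterated resamples is the neutral Wright–Fisher model, and the order $2n\log n$ of $\sum_\ell\mu_\ell$ agrees with the total branch length suggested by Kingman's coalescent [20]. Step 2 of Lemma 1 is Laguerre's classical multiplier argument. For a single resampling step, the representation by independent Bernoulli variables appears in [21].

### 4.2. Interpretation

When $\varepsilon$ is small, deciding whether an array came from Dirichlet resampling or from the bootstrap is approximately as hard as detecting a shift of size $\sigma$ in one standard normal observation. When $\sigma$ is also small, the distance is asymptotic to $\sigma/\sqrt{2\pi}$, whereas Pinsker's inequality gives $\sigma/2$.

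The thresholds concern the entire array, and an individual statistic may be well approximated much earlier. For example, an urn multiplies the variance of the resample mean by $(\alpha+n)/(\alpha+1)$, which tends to one as soon as $\alpha\gg n$. For $n\ll\alpha\ll n^{3/2}$ and distinct data, these variances agree asymptotically although the laws of the resamples are asymptotically singular.

### 4.3. Limitations and Future Work

The absolute constant in Theorem 1 has not been evaluated. The theorem is informative only when $\varepsilon$ is small, which can fail if the data have few distinct values or if $\sigma^2$ comes mainly from depths of order $n$ or more. It controls the relative error of $d_{\rm TV}$, not that of $1-d_{\rm TV}$.

Theorem 2 establishes optimality of the remainder for the double bootstrap with the stated $\sigma$. We do not claim that the remainder $1/\sqrt{\log n}$ at infinite depth is optimal.

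Finally, like Propositions 1–3 of [1], our results concern urns with empirical base measures. They do not address informative bases or the coverage of confidence intervals. Extending the profile to bases with atoms much lighter than $1/n$ is a natural next problem.
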